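# THE PRICE OF A PIVOT: LIMITS OF PRIMAL–DUAL GAP PENALTIES IN FEDERATED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Primal–dual penalty methods such as FedBiC update lower-level multipliers by gradient steps on a gap function. At a *pivot*, where one active constraint replaces another, the true multiplier jumps. We determine what such jumps cost on a scalar problem with $N$ clients and two linear constraints each, whose solution is a median. On a suitably scaled version of it, FedBiC started from exact lower-level solutions can drive its gap to zero only by returning to within $1/N$ of its starting point. We then allow any continuously differentiable gap function that dominates the squared KKT error. With penalty $c$, each such function has points of residual $O(\min\{c^{-1/4},N^{3/2}/c\})$ near every pivot, however suboptimal. This order is sharp on our problem: for the squared KKT error itself, any residual of smaller order certifies approximate optimality. Finally, for large $N$ and $c$, warm-started descent methods with participation rate $p$ need $\Omega(c\min\{N,c^{1/3}\}/p)$ rounds to make constant progress. For smooth gap functions convex in the local variables and $N\ge\sqrt c$, full-participation gradient descent needs $\Omega(c^{3/2})$ rounds, and the squared KKT error attains this order.

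## 1 INTRODUCTION

Bilevel optimization minimizes an upper-level (UL) objective over the solutions of a lower-level (LL) problem. When the LL has inequality constraints, one can treat its multipliers as additional variables and penalize a smooth measure of KKT violation. Yao et al. (2025) introduced a regularized gap function for this purpose. FedBiC (Anonymous, 2026) extends their method to clients with private constraints.

With penalty $c_k=c_0(k+1)^\rho$, $\rho\in(0,1/2)$, and full participation, FedBiC has best-iterate residual $O(K^{-(1-2\rho)/2})$ after $K$ rounds. If the penalized objective stays bounded, its gap is $O(K^{-\rho})$ (their Theorem 4.7). A selected limit point is stationary for the original problem if the LL is regular there, which includes linear independence of the active constraint gradients, or LICQ (their Theorem E.10).

However, regularity at the limit is an assumption about where the algorithm goes. The LL may be regular at all but finitely many parameters, while the remaining parameters are exactly where the algorithm stops. Each client can contribute its own exceptional parameters, so they become dense as the federation grows. We ask whether the guarantees extend to this situation, either for FedBiC or after replacing its gap function.

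### 1.1 Our Approach

Each client in our example takes as much as a shared budget $x$ and a private capacity $b_i$ allow. Its multiplier jumps when $x$ passes $b_i$. We obtain three kinds of results.

**FedBiC does not pivot.** Consider a linear LL parametrized by its right-hand side, with solutions interior to the ambient set. Under exact inner solves, one fixed multiplier is as good as the running one for as long as the gap stays small (Theorem 4.1). On a scaled version of our example, a warm-started run with vanishing gap returns to its initial cell, even with inexact inner solves and a strongly convex LL (Theorem 4.2).

**The residual has a sharp resolution limit.** On the example, we identify the order of residual at which the best gap function in a broad class begins to certify optimality (Theorems 4.4 and 4.5). For fixed $N$, FedBiC's rates beat this threshold exactly when $\rho<1/4$. The balanced choice $\rho=1/4$ does not.

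**More clients slow down descent.** We prove round lower bounds for the same class at a fixed penalty. We match them for convex gap functions, many clients and full participation (Theorems 4.7 and 4.8).

These results delimit the FedBiC theorems without contradicting them. They do not cover methods that reset multipliers by solving the LL, or that use no multipliers.

### 1.2 Related Works

The closest earlier result is due to Dempe & Dutta (2012), who showed that nonunique multipliers can create artificial local minimizers of the KKT reformulation. Our construction uses their mechanism, which the FedBiC paper also mentions. Jiang et al. (2026) show that failure of LICQ can survive perturbation, and illustrate multiplier discontinuity with two constraints having equal gradients.

For the regularized gap function, Bai et al. (2026) prove C-stationarity of limits for the KKT reformulation under constraint qualifications, and obtain M-stationarity with a modified penalty. Neither notion excludes artificial local minimizers. Kalmoun (2026) studies infeasible local minimizers of a variational-inequality gap penalty. Yang et al. (2026) show that a value-function penalty iteration with a fixed LL feasible set can converge to a point that is not Clarke stationary. To our knowledge, no earlier work gives residual thresholds or round lower bounds for crossing multiplier jumps.

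The KKT error is standard in first-order linear programming (Applegate et al., 2023). Theorem 4.4 uses the perturbation idea of Ekeland (1974). Theorem 4.7 uses an energy argument of the kind known from slow gradient flows (Bronsard & Kohn, 1990).

## 2 PROBLEM FORMULATION

Write $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$. For compact convex sets $X,Y$, the federated problem is
$$\min_{x\in X,\,\{y_i\}}\operatorname{avg}_iF_i(x,y_i)\quad\text{s.t.}\quad y_i\in S_i(x):=\arg\min_{y\in Y}\{f_i(x,y):g_i(x,y)\le0\}.$$

The **median problem** has $X=[0,1]$, $Y=[-1,2]$, $b_i=(i-\frac12)/N$, and
$$F_i=\tfrac x2-y,\qquad f_i=\tfrac\mu2y^2-ay,\qquad g_i=(y-x,\ y-b_i),\tag{1}$$
where $\mu\in[0,1]$ and $a>\mu$. Multipliers are kept in $Z=[0,r]^2$ with $r>a$. Slater's condition holds with margin $1/2$.

Here $S_i(x)=\{\min(x,b_i)\}$, so the reduced objective is convex:
$$\varphi(x)=\tfrac12\operatorname{avg}_i|x-b_i|-\tfrac14 .$$
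Its subgradients at $x$ lie within $1/(2N)$ of $x-\frac12$. Client $i$ has multiplier $(a-\mu x,0)$ for $x<b_i$ and $(0,a-\mu b_i)$ for $x>b_i$. The regularity conditions of Theorem E.10 of Anonymous (2026) hold at every $x\notin\{b_1,\dots,b_N\}$.

A **warm start** gives each client an exact LL solution and multiplier at $x^0$.

## 3 GAP PENALTY METHODS

### 3.1 Preliminaries: The Regularized Gap Function

Omit the client index and let $\mathcal L=f+z^\top g$. For $\gamma_1,\gamma_2>0$, the gap function of Yao et al. (2025) can be written as follows (compare Bai et al., 2026):
$$G_\gamma(x,y,z)=\sum_jh(z_j,g_j(x,y))+D(x,y,z),\tag{2}$$
$$h(\zeta,s)=\begin{cases}\gamma_2s^2/2,&\zeta+\gamma_2s\ge0,\\-\zeta s-\zeta^2/(2\gamma_2),&\text{otherwise},\end{cases}$$
$$D(x,y,z)=\max_{\theta\in Y}\Big\{\mathcal L(x,y,z)-\mathcal L(x,\theta,z)-\tfrac{\|\theta-y\|^2}{2\gamma_1}\Big\}.$$
Every term is nonnegative, and $G_\gamma$ vanishes exactly at LL KKT points. The first branch of $h$ does not depend on the multiplier.

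### 3.2 The Algorithm

An active FedBiC client holds $(x,y,z)$ fixed and performs $E$ inner steps
$$\theta\leftarrow\mathrm{Proj}_Y\big(\theta-\eta[\nabla_y\mathcal L(x,\theta,z)+\tfrac{\theta-y}{\gamma_1}]\big),\qquad\lambda\leftarrow\big(\lambda+\eta[g(x,y)-\tfrac{\lambda-z}{\gamma_2}]\big)_+ .$$
Initially $(\theta,\lambda)=(y^0,z^0)$. With the results $(\theta^+,\lambda^+)$, the client sets
$$z^+=\mathrm{Proj}_Z\big(z-\beta[\tfrac{\lambda^+-z}{\gamma_2}-g(x,\theta^+)]\big).\tag{3}$$
For exact inner solves, the bracket equals $\nabla_zG_\gamma$. The variables $y$ and $x$ take analogous steps of size $\alpha$ on $F/c_k+G_\gamma$, with the server averaging the latest $x$-gradients. Inactive clients keep their state.

### 3.3 General Gap Functions

In this subsection and from Theorem 4.4 on, we use (1) with $a=1$, $\mu=0$ and $r=2$. The KKT error collects primal infeasibility, dual infeasibility and the duality gap:
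$$\mathcal E_i(x,y,z)=\big((y-x)_+,\ (y-b_i)_+,\ z_1+z_2-1,\ (z_1x+z_2b_i-y)_+\big).$$

**Definition 3.1.** For $\nu\in(0,1]$, a family $(G_i)$ is *$\nu$-admissible* if each $G_i$ is continuously differentiable, vanishes at client $i$'s KKT points, and satisfies $G_i\ge\nu\|\mathcal E_i\|^2$ on $X\times Y\times Z$. It may depend on $N$ and on the penalty.

The class contains $G_\gamma$ (Lemma B.1). Since $\mathcal E_i$ is Lipschitz, it also contains every smooth gap function with quadratic growth away from the KKT set.

Let $u_i=(y_i,z_i)$ and $w=(x,u_1,\dots,u_N)$. We use the norms $\|w\|^2=x^2+\operatorname{avg}_i\|u_i\|^2$ and $\|\mathbf z\|^2=\operatorname{avg}_i\|z_i\|^2$, where $\mathbf z=(z_i)_i$. For $c\ge1$, put
$$\bar G=\operatorname{avg}_iG_i,\qquad\psi_c=\operatorname{avg}_iF_i+c\bar G .$$
The stationarity residual is defined by
$$R_c(w)^2=\operatorname{dist}\big(0,\partial_x\psi_c+\mathcal N_X\big)^2+\operatorname{avg}_iR_i^2,\qquad R_i=\operatorname{dist}\big(0,\nabla_u(F_i+cG_i)+\mathcal N_{Y\times Z}\big).$$
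The Euclidean residual used for FedBiC lies between $R_c/\sqrt N$ and $R_c$.

## 4 LOWER BOUNDS AND THEIR TIGHTNESS

Proofs are in Appendices A–D. We begin with the regularized gap function.

**Theorem 4.1 (No pivot at small gap).** *Let $f=q^\top y$ and $g=Ay-b(x)\in\mathbb R^m$, with $A\ne0$ and $b$ continuous. Let $Z=[0,r]^m$, and assume $S(x)\subset\operatorname{int}Y$ for all $x\in X$. There is $\delta_0>0$, depending only on these data and $\gamma_1,\gamma_2$, with the following property.*

*Let $(x^k,y^k)\in X\times Y$ be arbitrary, let $z^0\in Z$, and let*
$$z^{k+1}=\mathrm{Proj}_Z\big(z^k-\beta_k\nabla_zG_\gamma(x^k,y^k,z^k)\big),\qquad0\le\beta_k\le2/(\gamma_1\|A\|^2).$$
*If $G_\gamma(x^k,y^k,z^k)\le\delta_0$ throughout a finite or infinite interval of rounds, then a single $\bar z\in Z$ satisfies*
$$G_\gamma(x^k,y^k,\bar z)\le G_\gamma(x^k,y^k,z^k)\quad\text{throughout that interval}.$$

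Thus all these iterates are approximate KKT points for one fixed multiplier. With many clients, the region where all multipliers can stay fixed may be very small.

**Theorem 4.2 (Return to the start).** *Let $0<\eta\le\gamma_2$, $(1-\eta/\gamma_2)^E\le\frac14$ and $0<\beta\le\gamma_2$. There is $a_0=a_0(\gamma_1,\gamma_2,\eta)$ such that the following holds for (1) with $a\ge a_0$. Warm-start FedBiC at $x^0\notin\{b_i\}$. Let $I_0$ be the closure of the component of $X\setminus\{b_i\}$ containing $x^0$, an interval of length at most $1/N$.*

*(a) For every $\mu\in[0,1]$, penalty schedule, participation pattern and choice of primal step sizes,*
$$\max_iG_{\gamma,i}(x^k,u_i^k)\ge\tfrac{\gamma_2}4\operatorname{dist}(x^k,I_0)^2\quad\text{for all }k.$$

*(b) Suppose also that $\mu=0$, $\eta=\gamma_1=\gamma_2$, $\alpha=\beta\le1/(3\gamma_2)$, all clients participate, and $c_k=c_0(k+1)^\rho$ with $\rho>0$. Then every client's gap is $O(c_k^{-2})$, the penalized objective is bounded, and $\operatorname{dist}(x^k,I_0)\to0$.*

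*Remark 4.3.* The three opening conditions follow from FedBiC's own parameter rules. For small $\alpha$ and $\rho<1/2$, case (b) meets every hypothesis of its Theorem 4.7. Yet if $x^0\le1/4$ and $N\ge8$, no limit point is stationary for $\varphi$. So regularity at the limit cannot be replaced by regularity outside a finite set, even for almost every $x^0$.

We next allow the gap function to be redesigned. Define
$$\tau_*=\min\{c^{-1/2},N/c\},\qquad R_*=\min\{c^{-1/4},N^{3/2}/c\}.$$

**Theorem 4.4 (False certificates).** *For every $\nu$-admissible family, every $c\ge1$ and every $j\in[N]$, there is a point $w$ with*
$$|x-b_j|\le C\tau_*,\qquad\bar G(w)\le C\tau_*/c,\qquad R_c(w)\le CR_*,$$
*where $C$ depends only on $\nu$.*

**Theorem 4.5 (Matching certificate).** *For $G_i=\frac12\|\mathcal E_i\|^2$ there is an absolute constant $C$ such that, for all $c\ge1$, $N$ and $w$,*
$$|x-\tfrac12|\le C\Big(\sqrt{R_c(w)/R_*}+\tfrac1N+\tfrac1{\sqrt c}\Big).$$

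*Remark 4.6 (The threshold $\rho=1/4$).* Fix $N$ and $\nu$, and let $c_k=c_0(k+1)^\rho$, so that $R_*\asymp k^{-\rho}$. If $\rho\ge1/4$, then for every admissible family and every $j$, both rates of FedBiC's Theorem 4.7 are met by a sequence of points with $x^k\to b_j$. The rates alone therefore cannot distinguish the median from $b_1=1/(2N)$. If $\rho<1/4$, residuals $O(k^{-(1-2\rho)/2})$ for the squared KKT error force $\limsup|x^k-\frac12|\le C/N$.

We now count rounds at a fixed penalty. Consider a warm-started process in which only active clients change their multipliers. Conditionally on the past, each client is active with probability at most $p$. We call the process an **$M$-descent run** if
$$\sum_{k<K}\mathbb E\|\mathbf z^{k+1}-\mathbf z^k\|^2\le\frac Mc,\qquad\mathbb E\,\bar G(w^k)\le\frac Mc\quad(k\le K).\tag{4}$$
These are the bounds that a sufficient-decrease argument with bounded steps provides, because $\psi_c/c$ can fall by at most $2/c$ from a warm start. The updates of $x$ and $y_i$ are otherwise unrestricted.

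**Theorem 4.7 (Round lower bound).** *There is $C=C(\nu,M)$ such that the following holds for $N,c\ge C$ and every $\nu$-admissible family. Every $M$-descent run with $\mathbb Ex^K\ge x^0+\frac18$ satisfies*
$$K\ge\frac{c\min\{N,c^{1/3}\}}{Cp}.$$
*The bound improves to $K\ge c\min\{N,\sqrt c\}/(Cp)$ under either of these conditions:*

*(i) $\mathbb E\max_iG_i(x^k,u_i^k)\le M/c$ for all $k\le K$.*

*(ii) Each $G_i$ is convex in $(y,z)$, and $\sum_{k=1}^K\mathbb ER_c(w^k)^2\le Mc/p$.*

**Theorem 4.8 (Tightness for convex gap functions).** *Let $(G_i)$ be $\nu$-admissible, $L$-smooth and convex in $(y,z)$. Run full-participation projected gradient descent on $\psi_c/c$ in the norm of Section 3.3, with step $\alpha\le1/L$ and a warm start at $x^0\le1/4$. Let $T$ be the first round with $x^T\ge3/8$. For sufficiently large $c$ and $N\ge\sqrt c$,*
$$T=\Omega(c^{3/2}).$$
*For $G_i=\frac12\|\mathcal E_i\|^2$, we have $T=\Theta(c^{3/2})$. All constants depend only on $\nu$ and $\alpha$.*

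## 5 CONCLUSION

A smooth penalty on the KKT system does not remove jumps in the multipliers. On the median problem they trap FedBiC, limit what the residual of any admissible gap function certifies, and slow down descent as clients are added. Our positive results are proved only for this problem, where they establish tightness. We do not know whether gradient descent on a nonconvex admissible gap function can beat $c^{3/2}$ rounds when $N\ge\sqrt c$. There our lower bound is $\Omega(c^{4/3})$.

# APPENDIX

## A THE REGULARIZED GAP FUNCTION

### A.1 Proof of Theorem 4.1

Let $Z_0=\{z\in Z:q+A^\top z=0\}$. For $\bar z\in Z_0$, let $\ell(\bar z)$ be its smallest positive coordinate, with $\ell(0)=1$. Finitely many open balls $B(\bar z,\ell(\bar z)/2)$ cover the compact set $Z_0$.

If $G_\gamma=0$, then $y\in S(x)\subset\operatorname{int}Y$ and $z$ is a multiplier, so $z\in Z_0$. By compactness, there is $\delta_0>0$ such that $G_\gamma\le\delta_0$ places $z$ in one of the balls. Decrease it so that $\delta_0\le\ell(\bar z)^2/(8\gamma_2)$ for each center.

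Let $\bar z$ be the center of a ball containing the first multiplier of the interval, and put $\ell=\ell(\bar z)$ and $J=\operatorname{supp}\bar z$. Suppose that $\|z-\bar z\|<\ell/2$ in the current round. We prove the claimed inequality and then $\|z^+-\bar z\|\le\|z-\bar z\|$, which completes an induction.

*Comparison.* Let $j\in J$, so $z_j>\ell/2$. On the second branch of $h$ we would have $h(z_j,g_j)>z_j^2/(2\gamma_2)>\delta_0$. Hence the first branch applies, and $\gamma_2|g_j|\le\ell/2\le\bar z_j$. This gives $h(\bar z_j,g_j)=h(z_j,g_j)$. For $j\notin J$, we have $h(0,g_j)=\gamma_2(g_j)_+^2/2\le h(z_j,g_j)$. Finally $D(x,y,\bar z)=0$. Summing in (2) proves the inequality.

*Stability.* The function $D$ is convex in $z$, with
$$\nabla_zD=A\big(y-\mathrm{Proj}_Y(y-\gamma_1(q+A^\top z))\big).$$
This gradient is $\gamma_1\|A\|^2$-Lipschitz and vanishes at $\bar z$. By cocoercivity, $v=z-\beta_k\nabla_zD$ satisfies $\|v-\bar z\|\le\|z-\bar z\|$.

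The derivative $\partial_\zeta h=(-s-\zeta/\gamma_2)_+$ is nonnegative, and it vanishes for $j\in J$. Thus $|z_j^+-\bar z_j|\le|v_j-\bar z_j|$ on $J$. Off $J$, we have $\bar z_j=0$ and $0\le z_j^+\le(v_j)_+$. Hence $\|z^+-\bar z\|\le\|v-\bar z\|$. ∎

### A.2 Proof of Theorem 4.2

Fix a client and count only its active rounds. Label its initially active constraint 1 and the other 2, so $z^0=(a-\mu y^0,0)$. On $X\times Y$, we have $|g_j|\le2$ and $g_j(x,y)-g_j(x,\theta)=y-\theta$.

**Step 1: bounded increments.** Let $\kappa=(1-\eta/\gamma_2)^E$ and $v=z+\gamma_2g(x,y)$. The inner loop gives
$$\lambda^+=(\kappa\lambda+(1-\kappa)v)_+ .$$
Indeed, a coordinate with $v_j\ge0$ is never clipped, and one with $v_j<0$ decreases and stays at zero if it gets there.

Put $e=|\lambda_j-z_j|$. Before projection, $\lambda_j^+$ is within $\kappa e+2\gamma_2$ of $z_j$, and the step in (3) has length at most $\kappa e+4\gamma_2$. Hence $e^+\le e/2+6\gamma_2$. Since $e^0=0$, we always have $e\le12\gamma_2$ and $|z_j^+-z_j|\le7\gamma_2$. Neither projection acts on coordinate $j$ when $z_j\in[7\gamma_2,r-7\gamma_2]$. We then call $j$ *free*.

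**Step 2: a conservation law.** Put
$$\omega=\frac{\beta\kappa}{(1-\kappa)\gamma_2}\le\frac13,\qquad m_j=\frac{z_j-\omega\lambda_j}{1-\omega}.$$
Then $|m_j-z_j|\le6\gamma_2$. For a free coordinate, $\lambda_j^+-v_j=-\frac\kappa{1-\kappa}(\lambda_j^+-\lambda_j)$. Substituting into (3) yields
$$m_j^+=m_j-\tfrac{\beta}{1-\omega}(y-\theta^+).\tag{5}$$
The increment is the same for both coordinates.

**Step 3: an invariant region.** Let $\sigma=z_1+z_2-a$ and $H=2+3/\gamma_1+3/\eta$. The last inner step moves $\theta$ by $-\eta[\sigma+\mu\theta+(\theta-y)/\gamma_1]$ before projection. Therefore $\sigma\ge H$ gives $\theta^+=-1\le y$, and $\sigma\le-H$ gives $\theta^+=2\ge y$.

Set $C=H+19\gamma_2$, $a_0=6C$, $d_1=a-m_1$ and $d_2=m_2$. Initially $d_1,d_2\le C$, and each changes by at most $C$ per round. Coordinate $j$ is free whenever $d_j\in[C,5C]$. Since $|\sigma-(d_2-d_1)|\le12\gamma_2$, equation (5) gives two rules:

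1. If both $d_1,d_2\in[C,5C]$, their sum is unchanged.
2. If $d_j\in[C,5C]$ exceeds the other by at least $C$, it does not increase.

We claim that $\max_jd_j\le5C$ and $d_1+d_2\le7C$ are preserved together. A coordinate above $4C$ leads the other by more than $C$, so rule 2 preserves the first bound. If both are at least $C$, rule 1 preserves the second. Otherwise one coordinate ends below $2C$ and the other at most $5C$. This proves the claim.

**Step 4: part (a).** We now have $z_1\ge a-5C-6\gamma_2\ge2\gamma_2$ at all times, so $h(z_1,g_1)$ is on its first branch. By (2),
$$G_\gamma\ge\tfrac{\gamma_2}2\big(g_1^2+(g_2)_+^2\big)\ge\tfrac{\gamma_2}4(g_2-g_1)_+^2 .$$
The difference $g_2-g_1$ equals $x-b_i$ if $b_i>x^0$, and $b_i-x$ otherwise. Applying this to the clients at the endpoints of $I_0$ proves (a).

**Step 5: part (b).** One inner step is now exact. At $z=z^0$ we have $\nabla_y\mathcal L=0$, so $\theta^+=y$ and $D=0$. The $z_1$-derivative vanishes and the $z_2$-derivative is nonnegative. Hence $z^k=z^0$ for all $k$.

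Consequently $\mathbf v=(x,y_1,\dots,y_N)$ follows projected gradient descent on $Q+\operatorname{avg}_iF_i/c_k$, in the norm $\|\mathbf v\|^2=x^2+\operatorname{avg}_iy_i^2$, where
$$Q=\tfrac{\gamma_2}2\operatorname{avg}_i\big(g_{i1}^2+(g_{i2})_+^2\big).$$
The function $Q$ is convex and $3\gamma_2$-smooth, and its zero set in $X\times Y^N$ is a nonempty polytope $\mathcal P$. The error bound for linear systems (Hoffman, 1952) gives $Q\ge\vartheta\operatorname{dist}(\cdot,\mathcal P)^2$ on $X\times Y^N$ for some $\vartheta>0$.

The projected gradient map $\mathcal T$ of $Q$ satisfies the standard inequality (Beck, 2017, Chapter 10)
$$\|\mathcal T\mathbf v-\bar{\mathbf v}\|^2+2\alpha Q(\mathcal T\mathbf v)\le\|\mathbf v-\bar{\mathbf v}\|^2\qquad(\bar{\mathbf v}\in\mathcal P).$$
The actual step differs from $\mathcal T$ by at most $2\alpha/c_k$, so
$$\operatorname{dist}(\mathbf v^{k+1},\mathcal P)\le(1+2\alpha\vartheta)^{-1/2}\operatorname{dist}(\mathbf v^k,\mathcal P)+2\alpha/c_k .$$
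Since $c_{k+1}/c_k\to1$, the distance is $O(1/c_k)$ and $Q=O(c_k^{-2})$. The remaining claims follow from boundedness of $F_i$ and part (a). ∎

## B FALSE CERTIFICATES

From now on $a=1$, $\mu=0$ and $r=2$. Write $\varepsilon_i=\|\mathcal E_i\|$, $t_i=|x-b_i|$ and $\sigma=z_1+z_2-1$.

**Lemma B.1.** *$G_\gamma$ is $\nu$-admissible for some $\nu$ depending only on $\gamma_1,\gamma_2$.*

*Proof.* We have $h(\zeta,s)\ge\gamma_2s_+^2/2$ and $h(\zeta,s)\ge\frac12\min\{\gamma_2s^2,\zeta|s|\}$. Since $z_j,|g_j|\le2$, both $(g_j)_+^2$ and $(z_jg_j)^2$ are $O(G_\gamma)$.

Let $\ell=\min\{\gamma_1,1/6\}$. If $y-\ell\sigma\in Y$, this choice of $\theta$ gives $D\ge\ell\sigma^2/2$. Otherwise, since $|\sigma|\le3$, either $y>3/2$, or $y<-1/2$ and $\sigma>0$. In the first case $g_1>1/2$. In the second, $|z_jg_j|\ge1/4$ for some $j$. Thus $\sigma^2=O(G_\gamma)$ in every case. The last entry of $\mathcal E_i$ is controlled by the identity $z_1x+z_2b_i-y=\sigma y-z^\top g$. ∎

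**Lemma B.2.** *For every client and every $\nu$-admissible family,*
$$z_{i1}(x-b_i)\le2\varepsilon_i,\qquad z_{i2}(b_i-x)\le2\varepsilon_i,\tag{6}$$
$$\psi_c(w)\ge\varphi(x)+\tfrac c2\bar G(w)-\tfrac1{2c\nu}.\tag{7}$$

*Proof.* Dropping $i$,
$$z_1(x-b)=(z_1x+z_2b-y)+(y-b)-\sigma b\le\sqrt3\,\varepsilon .$$
The second inequality in (6) is symmetric. For (7), use $y\le\min(x,b)+\varepsilon$ and $\varepsilon\le c\nu\varepsilon^2/2+1/(2c\nu)$. ∎

**Proof of Theorem 4.4.** Let $w^0$ be the KKT point at $x=b_j$ whose multipliers are $(0,1)$ for $i<j$, $(\frac12,\frac12)$ for $i=j$, and $(1,0)$ for $i>j$. Put
$$\tau=2048\,\tau_*/\nu,\qquad s=\max\{1/N,\tau/2\},\qquad\xi=6\tau/\sqrt s .$$
For either value of $\tau_*$, we have $c\nu s\tau\ge2048$ and $\tau\ge1/(c\nu)$.

Let $w$ minimize $\psi_c(w)+\xi\|\mathbf z-\mathbf z^0\|$ subject to the additional constraint $|x-b_j|\le\tau$. Compare with $w^0$, and use (7) and the $\frac12$-Lipschitz continuity of $\varphi$:
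$$\tfrac c2\bar G(w)+\xi\|\mathbf z-\mathbf z^0\|\le\tfrac\tau2+\tfrac1{2c\nu}\le\tau.\tag{8}$$

Suppose $x=b_j+\tau$. At least $sN$ clients have $b_i\in[b_j,b_j+\tau/2]$. For each of them, either $z_{i1}\ge1/4$, which gives $\varepsilon_i\ge\tau/16$ by (6), or $\|z_i-z_i^0\|\ge1/4$. One alternative holds for at least $sN/2$ clients. The left side of (8) is therefore at least
$$\min\Big\{\frac{c\nu s\tau^2}{1024},\ \frac\xi4\sqrt{\frac s2}\Big\}>\tau,$$
a contradiction. The case $x=b_j-\tau$ is symmetric, using $z_{i2}$.

The additional constraint is thus inactive. The added term is convex and $\xi$-Lipschitz, so first-order optimality gives
$$R_c(w)\le\xi\le6\min\{\tau\sqrt N,\sqrt{2\tau}\}\le CR_* .$$
Finally, (8) gives $\bar G(w)\le2\tau/c$. ∎

## C THE SQUARED KKT ERROR

Let $G_i=\frac12\|\mathcal E_i\|^2$. Define $\mathcal E_i^*=(1/c,0,0,0)$ if $x<b_i$, and $\mathcal E_i^*=(0,1/c,0,0)$ otherwise. Put $e_i=\|\mathcal E_i-\mathcal E_i^*\|$.

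**Lemma C.1.** *We always have $ce_i\le ct_i+3+6R_i$. If $t_i\ge1/c$, then $ce_i\le6R_i/t_i$.*

*Proof.* Drop $i$ and relabel the constraints so that their right-hand sides are $m=\min(x,b)$ and $m+t$. Write $\mathcal E=(A,B,\sigma,P)$, so that $\mathcal E^*=(1/c,0,0,0)$. The definition of $P$ gives
$$m-y+z_2t\le P+|\sigma|.\tag{9}$$
The local objective $\phi(u)=-y/c+G(x,u)$ is convex. By the definition of $R_i$,
$$\langle\nabla\phi(u),u-u'\rangle\le(R_i/c)\|u-u'\|\qquad(u'\in Y\times Z).\tag{10}$$

*First bound.* Choose $z'\ge0$ with $z_1'+z_2'=1$ and $\|z-z'\|\le|\sigma|$, and put $u'=(m,z')$. By (9), $|y-m|\le2\varepsilon$, so $\|u-u'\|\le3\varepsilon$. Also $G(x,u')\le t^2/2$. Convexity and (10) give
$$\varepsilon^2\le t^2+2\varepsilon(1+3R_i)/c .$$
Hence $\varepsilon\le t+(2+6R_i)/c$. Now use $e\le\varepsilon+1/c$.

*Second bound.* For $t\ge1/c$, define $u^*$ by
$$y^*=m+1/c,\qquad z_2^*=\min\{z_2,1/(ct)\},\qquad z_1^*=1-z_2^* .$$
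Then $\mathcal E(x,u^*)=\mathcal E^*$ and $\nabla\phi(u^*)=0$.

If $A>0$, then $|y-y^*|\le e$. If $A=0$, then $1/c\le e$, and (9) gives $|y-y^*|\le3e$. Inequality (9) also gives $z_2t\le1/c+3e$. Thus $|z_2-z_2^*|\le3e/t$ and $|z_1-z_1^*|\le4e/t$, so $\|u-u^*\|\le6e/t$.

Each entry of $\mathcal E$ is an affine function of $u$ or the positive part of one. Since $(s_+-s'_+)(s-s')\ge(s_+-s'_+)^2$, inequality (10) yields
$$e^2\le\langle\nabla\phi(u)-\nabla\phi(u^*),u-u^*\rangle\le\frac{6R_ie}{ct}.\qquad∎$$

**Proof of Theorem 4.5.** We have
$$\partial_xG_i=-(y_i-x)_++z_{i1}(z_{i1}x+z_{i2}b_i-y_i)_+,$$
so $|c\,\partial_xG_i+\mathbf 1[x<b_i]|\le3ce_i$. Averaging gives
$$|\partial_x\psi_c-(x-\tfrac12)|\le\tfrac1{2N}+3\operatorname{avg}_ice_i .$$
Since $\operatorname{dist}(0,x-\frac12+\mathcal N_X(x))=|x-\frac12|$, it follows that
$$|x-\tfrac12|\le R_c+\tfrac1{2N}+3\operatorname{avg}_ice_i.\tag{11}$$

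Let $\tau\in[1/c,1]$ and $s=\tau+1/N$. Lemma C.1 gives
$$ce_i\le4c\tau\,\mathbf 1[t_i<\tau]+\frac{6R_i}{\max\{t_i,\tau\}} .$$
At most a fraction $2s$ of the clients have $t_i<\tau$. Comparison with an integral gives
$$\operatorname{avg}_i\max\{t_i,\tau\}^{-2}\le\frac4\tau+\frac2{N\tau^2}\le\frac{4s}{\tau^2}.$$
By Cauchy–Schwarz, (11) becomes
$$|x-\tfrac12|\le C\big(c\tau s+R_c\sqrt s/\tau\big).$$

Put $\epsilon=\max\{\sqrt{R_c/R_*},1/N,c^{-1/2}\}$. If $\epsilon>1$, there is nothing to prove. Otherwise take $\tau=\epsilon\tau_*\in[1/c,1]$. Then $c\tau s\le2\epsilon$. Checking $N\le\sqrt c$ and $N\ge\sqrt c$ separately gives $\sqrt s/\tau\le\sqrt2/(\epsilon R_*)$. Both terms are therefore $O(\epsilon)$. ∎

## D ROUND COMPLEXITY

Call client $i$ *strained* if $\varepsilon_i\ge t_i/20$. Let $s_k$ be the fraction of strained clients at $w^k$.

**Lemma D.1.** *Every $M$-descent run satisfies*
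$$\mathbb Ex^K-x^0\le\frac1N+\mathbb Es_K+\frac{25M}c+5\Big(\frac{pM}c\sum_{k<K}\mathbb Es_k\Big)^{1/2}.$$

*Proof.* A client with $z_1\in(\frac15,\frac45)$ is strained. Indeed, either $z_2\ge1/10$ and (6) applies, or $|\sigma|\ge1/10\ge t_i/10$.

Let $\chi$ equal $1$ on $[0,\frac25]$, equal $0$ on $[\frac35,2]$, and be linear in between. For a strained client, $\chi(z_{i1})$ changes by at most $5\|z_i^{k+1}-z_i^k\|$. For an unstrained client, it changes only if the multiplier moves by at least $1/5$. The change is then at most $25\|z_i^{k+1}-z_i^k\|^2$.

Put $\Xi_k=\operatorname{avg}_i\chi(z_{i1}^k)$. The expected fraction of clients that are both strained and active in round $k$ is at most $p\,\mathbb Es_k$. Cauchy–Schwarz over rounds, clients and randomness, together with (4), gives
$$\mathbb E\Xi_K-\Xi_0\le5\Big(p\sum_{k<K}\mathbb Es_k\Big)^{1/2}\Big(\frac Mc\Big)^{1/2}+\frac{25M}c .$$
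The warm start gives $\Xi_0\le x^0+1/(2N)$. By (6), an unstrained client with $b_i\le x^K$ has $z_{i1}^K\le2/5$. Hence $\Xi_K\ge x^K-1/(2N)-s_K$. ∎

**Proof of Theorem 4.7.** For any $\tau>0$, at most a fraction $2\tau+1/N$ of the clients have $t_i\le\tau$. Markov's inequality for the others gives
$$\mathbb Es_k\le2\tau+\frac1N+\frac{400M}{\nu c\tau^2}.$$
Taking $\tau=c^{-1/3}$ yields $\mathbb Es_k=O(c^{-1/3}+1/N)$. For large $N$ and $c$, the first three terms in Lemma D.1 therefore total at most $1/16$. Hence
$$\frac{pM}c\sum_{k<K}\mathbb Es_k\ge\frac1{6400}.\tag{12}$$
Substituting the bound on $\mathbb Es_k$ proves the first claim.

Under (i), every strained client has $t_i\le20\max_l\varepsilon_l$. Thus $\mathbb Es_k\le1/N+40\sqrt{M/(\nu c)}$, and (12) gives the improved bound.

Under (ii), compare $u_i$ with a KKT pair at the same $x$. Convexity and $\operatorname{diam}(Y\times Z)\le5$ give
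$$\nu\varepsilon_i^2\le G_i\le(5R_i+\varepsilon_i)/c .$$
Let $\Lambda\ge40/\nu$. A strained client with $t_i\ge\Lambda/\sqrt c$ has $\varepsilon_i\ge2/(\nu c)$, and therefore
$$R_i\ge c\nu\varepsilon_i^2/10\ge\nu\Lambda^2/4000 .$$
It follows that
$$s_k\le\frac{2\Lambda}{\sqrt c}+\frac1N+\Big(\frac{4000}{\nu\Lambda^2}\Big)^2R_c(w^k)^2,$$
while $s_0\le1/N$ at a warm start. The residual terms contribute at most $(4000M/(\nu\Lambda^2))^2$ to the left side of (12). Choose $\Lambda=\Lambda(\nu,M)$ to make this at most $1/12800$. Then
$$\frac{pMK}{c}\Big(\frac{2\Lambda}{\sqrt c}+\frac1N\Big)\ge\frac1{12800},$$
which is the improved bound. ∎

**Proof of Theorem 4.8.** The function $\psi_c/c$ is $L$-smooth in our norm. The descent lemma and the optimality condition of the projection give
$$\|w^{k+1}-w^k\|^2\le\tfrac{2\alpha}c\big(\psi_c(w^k)-\psi_c(w^{k+1})\big),\qquad R_c(w^{k+1})\le\tfrac{2c}\alpha\|w^{k+1}-w^k\|.$$
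Since $\psi_c(w^0)=\varphi(x^0)\le0$ and $F_i\ge-2$, we obtain
$$\bar G(w^k)\le\frac2c,\qquad\sum_k\|w^{k+1}-w^k\|^2\le\frac{4\alpha}c,\qquad\sum_{k\ge1}R_c(w^k)^2\le\frac{16c}\alpha .$$
Theorem 4.7(ii) applies with $p=1$ and $M=\max\{2,4\alpha,16/\alpha\}$. It gives $T=\Omega(c^{3/2})$.

The function $\frac12\|\mathcal E_i\|^2$ is $\frac12$-admissible, convex in $(y,z)$, and smooth with an absolute constant. Among the first $K$ rounds, some iterate has $R_c^2\le16c/(\alpha K)$. For $N\ge\sqrt c$ we have $R_*^2=c^{-1/2}$. If $K$ is a sufficiently large multiple of $c^{3/2}/\alpha$ and $c$ is large, Theorem 4.5 places that iterate within $1/8$ of $1/2$. Hence $T=O(c^{3/2})$. ∎
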